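# Relative Tightness of Conic Approximations for Outage Constrained MISO Downlinks: Short Proofs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, So, Chang, Ma, and Chi proved two theorems comparing conic approximations of rate outage constraints under nondegenerate Gaussian channel errors. The principal one states that, under an eigenvalue condition and below a channel-dependent outage threshold, every solution of the sphere bounding formulation is feasible for the Bernstein-type formulation. We prove this theorem in full from one chain of inequalities. The proof also shows that its hypotheses cannot be met when the noise power is positive. We therefore give a second short argument for a stronger theorem, which keeps the eigenvalue condition, weakens the outage condition, and does apply to noisy systems. We also recover the companion theorem, on the decomposition-based formulation, with an outage threshold larger by a factor of $e^2$. Lastly, we correct a constant in the tail bound behind that formulation and prove the corrected bound without any decomposition.**

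***Index Terms*—Bernstein-type inequality, imperfect channel state information, outage probability, relative tightness, sphere bounding.**

## I. Introduction

A multi-antenna transmitter with imperfect channel knowledge can protect its users by limiting the probability that their rates fall below target. Such constraints are hard to handle exactly and are usually replaced by tractable ones. For the multiuser multiple-input single-output (MISO) downlink, Wang *et al.* [1] studied three replacements. *Sphere bounding* (Method I) enforces the rate target over a ball of errors and has the form of the worst-case design in [2]. The *Bernstein-type inequality* method (Method II) rests on a tail bound of Bechar [3]. The *decomposition-based* method (Method III) rests on a tail bound derived in [1].

The two theorems of [1] give conditions under which Method II is at least as tight as its competitors. The comparison with Method III [1, Theorem 1] is a direct norm estimate. The comparison with Method I [1, Theorem 2] is the harder result and is our main subject. Its published proof diagonalizes the quadratic form, builds a phase-aligned test vector for each eigenvector, sums the resulting inequalities, and passes through a sequence of sufficient conditions. We know of no other proof.

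Related later work has addressed different questions. Wu *et al.* [4] compared the Bernstein-type method with a moment-based one. Ma *et al.* [5] studied the solution rank of the worst-case formulation in terms of the ratio of channel strength to uncertainty radius. It is also folklore that a worst-case design becomes infeasible when its uncertainty ball is too large; see, e.g., the remarks in [5], [6]. This last idea underlies our shortest proof, although we have not seen it applied to [1, Theorem 2].

### A. Contributions

As the statements in [1] require, the error covariance matrices are positive definite throughout.

1) We prove [1, Theorem 2] in a few lines, using only the two diagonal blocks of the sphere bounding constraint (Theorem 2). The proof shows that the hypotheses force zero noise power.
2) To show that a short proof does not depend on this degeneracy, we derive the same conclusion from the same eigenvalue condition and a weaker outage condition (Theorem 3). One test vector suffices. The weaker hypotheses are met by noisy systems with sufficiently many antennas (Proposition 1).
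3) We recover [1, Theorem 1] under a weaker outage condition (Theorem 1). Here we only streamline the original argument. We also show that [1, Lemma 2] is false as printed and give a short proof of a corrected version (Proposition 2).

No lemma of [1] is used in any proof.

### B. Organization and Notations

Section II recalls the three formulations. Section III states the comparison results, Section IV treats the tail bound, and Section V concludes. The proofs are in the Appendix. Theorems 1 and 2 are numbered as in [1].

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\succeq$ for the semidefinite order. For Hermitian $\boldsymbol A$, we set $\lambda^+(\boldsymbol A)=\max\{\lambda_{\max}(-\boldsymbol A),0\}$. The chi-square distribution function with $k$ degrees of freedom is $\Phi_{\chi^2_k}$.

## II. Problem Formulation

A base station with $N_t$ antennas serves $K$ users with signal covariance matrices $\boldsymbol S_1,\dots,\boldsymbol S_K\succeq\boldsymbol 0$. User $i$ has channel $\boldsymbol h_i\sim\mathcal{CN}(\bar{\boldsymbol h}_i,\boldsymbol C_i)$ with $\boldsymbol C_i\succ\boldsymbol 0$, noise power $\sigma_i^2\ge0$, signal-to-interference-and-noise ratio target $\gamma_i>0$, and outage tolerance $\rho_i\in(0,1)$. Put $\boldsymbol g_i=\boldsymbol C_i^{-1/2}\bar{\boldsymbol h}_i$. The quantities in [1, (7)] can then be written as

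$$
\boldsymbol Q_i=\boldsymbol C_i^{1/2}\Big(\frac{\boldsymbol S_i}{\gamma_i}-\sum_{k\ne i}\boldsymbol S_k\Big)\boldsymbol C_i^{1/2},\qquad
\boldsymbol r_i=\boldsymbol Q_i\boldsymbol g_i,\qquad
s_i=\boldsymbol g_i^H\boldsymbol Q_i\boldsymbol g_i-\sigma_i^2. \tag{1}
$$

With $\boldsymbol e\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$, the outage constraint of user $i$ is

$$
\mathrm{Prob}\{\boldsymbol e^H\boldsymbol Q_i\boldsymbol e+2\mathrm{Re}\{\boldsymbol e^H\boldsymbol r_i\}+s_i<0\}\le\rho_i. \tag{2}
$$

Each method minimizes $\sum_i\mathrm{Tr}(\boldsymbol S_i)$ after replacing (2), for every user, by one of the constraints below. All comparisons are made user by user, so we drop the index $i$. Let

$$
L=\ln(1/\rho),\qquad d=\sqrt{\Phi^{-1}_{\chi^2_{2N_t}}(1-\rho)/2}\,,
$$

so that $d>0$ and $\mathrm{Prob}\{\|\boldsymbol e\|>d\}=\rho$.

**Method I** [1, (8)]: There is a $t\ge0$ such that

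$$
\begin{bmatrix}\boldsymbol Q+t\boldsymbol I&\boldsymbol r\\ \boldsymbol r^H&s-td^2\end{bmatrix}\succeq\boldsymbol 0. \tag{3}
$$

**Method II** [1, (9)]:

$$
\mathrm{Tr}(\boldsymbol Q)+s\ \ge\ B:=\sqrt{2L}\sqrt{\|\boldsymbol Q\|_F^2+2\|\boldsymbol r\|^2}+L\lambda^+(\boldsymbol Q). \tag{4}
$$

**Method III** [1, (10)]: With $v$ the positive solution of $v-1/(2v)=\sqrt L$,

$$
\mathrm{Tr}(\boldsymbol Q)+s\ \ge\ 2\sqrt L\Big(v\|\boldsymbol Q\|_F+\tfrac1{\sqrt2}\|\boldsymbol r\|\Big). \tag{5}
$$

In (4) and (5), the slack variables of [1] have been set to their smallest admissible values. In particular, a solution of (4) extends to a solution of [1, (9)] through $x=\sqrt{\|\boldsymbol Q\|_F^2+2\|\boldsymbol r\|^2}$ and $y=\lambda^+(\boldsymbol Q)$. As in [1], subadditivity of the square root gives

$$
B\le\sqrt{2L}\,\|\boldsymbol Q\|_F+2\sqrt L\,\|\boldsymbol r\|+L\lambda^+(\boldsymbol Q). \tag{6}
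$$

## III. Relative Tightness Analysis

### A. Method II vs. Method III

**Theorem 1** *Suppose that every user satisfies*

$$
\rho\le\exp\Big(2-2\big((\sqrt2-1)\|\boldsymbol g\|+1\big)^2\Big). \tag{7}
$$

*Then any $\{\boldsymbol S_i\}$ that is feasible for Method III is feasible for Method II.*

The proof is in Appendix A. The hypothesis of [1, Theorem 1] is (7) without the additive $2$ in the exponent, so that theorem follows. The gain comes from using the exact value of $v$.

### B. Method I vs. Method II

We now turn to the main result. Apart from its last sentence, the following statement is [1, Theorem 2].

**Theorem 2** *Let $\{\boldsymbol S_i\}$ be feasible for Method I. Suppose that every user satisfies*

$$
\lambda^+(\boldsymbol Q)\ge\lambda^+(-\boldsymbol Q) \tag{8}
$$

*and*

$$
\rho\le\min\Big\{\exp(-2N_t^2),\ 1-\Phi_{\chi^2_{2N_t}}\big(2\max\{N_t,\ 2/N_t+N_t\|\boldsymbol g\|^2\}\big)\Big\}. \tag{9}
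$$

*Then $\{\boldsymbol S_i\}$ is feasible for Method II. Moreover, $\boldsymbol Q=\boldsymbol 0$ and $\sigma^2=0$ for every user.*

The proof, given in Appendix B, is essentially the chain $td^2\le s\le t\|\boldsymbol g\|^2-\sigma^2$.

The last assertion has a geometric explanation. Condition (9) makes $d>\|\boldsymbol g\|$, so the ball of protected errors contains $-\boldsymbol g$. This error cancels the channel entirely, and no design can then overcome positive noise. Thus [1, Theorem 2] is true, but it applies to no noisy system. The next result removes this defect.

**Theorem 3** *Let $\{\boldsymbol S_i\}$ be feasible for Method I. For each user, choose $m\ge\mathrm{rank}(\boldsymbol Q)$, for instance $m=N_t$, and set*

$$
D=\max\big\{m+\sqrt{2mL}+5L-d^2,\ 0\big\}.
$$

*Suppose that every user satisfies (8) and*

$$
4D\,\big(\|\boldsymbol g\|^2-d^2\big)\le d^4. \tag{10}
$$

*Then $\{\boldsymbol S_i\}$ is feasible for Method II.*

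The proof is in Appendix C. Under (9), the left-hand side of (10) is nonpositive. Hence Theorem 3 also contains [1, Theorem 2].

For beamforming solutions, where every $\boldsymbol S_i$ has rank at most one, we may take $m=K$. Condition (10) then holds for *every* presumed channel once $d^2\ge K+\sqrt{2KL}+5L$. For fixed $K$ and $\rho$, this is the case for all large $N_t$.

The following example shows that Theorem 3 has content even with $m=N_t$, and that (8) alone is not sufficient. Orthogonal channels were also used as test instances in [5].

**Proposition 1** *Let $K=2$ and $N_t\ge2$, and let $\boldsymbol u_1,\boldsymbol u_2$ be orthonormal. For $i=1,2$, set*

$$
\rho_i=\rho,\quad \boldsymbol C_i=\boldsymbol I,\quad \gamma_i=1,\quad \bar{\boldsymbol h}_i=2d\,\boldsymbol u_i,\quad \sigma_i^2=d^2,\quad \boldsymbol S_i=\boldsymbol u_i\boldsymbol u_i^H.
$$

*This design is feasible for Method I and satisfies (8). Furthermore:*

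*(a) For fixed $\rho$ and all sufficiently large $N_t$, it satisfies (10) with $m=N_t$.*

*(b) For $N_t=2$ and $\rho=17e^{-16}$, it is infeasible for Method II.*

See Appendix D for the verification. In part (b) we have $\rho\le\exp(-2N_t^2)$ and $d^2\ge N_t$. Consequently, the degeneracy in Theorem 2 cannot be cured by simply deleting the channel-dependent term from (9).

## IV. The Tail Bound Behind Method III

The preceding comparisons are deterministic and do not depend on whether the three constraints imply (2). For Method III, that implication was deduced from [1, Lemma 2], which needs a correction. A standard complex Gaussian $z$ satisfies $\mathbb E\{\exp(2\theta\,\mathrm{Re}\{z\})\}=\exp(\theta^2)$, whereas [1, (24)] has $\exp(\theta^2/2)$.

**Proposition 2** *Let $\boldsymbol e\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_n)$. Let $\boldsymbol Q$ be any $n\times n$ Hermitian matrix and $\boldsymbol r\in\mathbb C^n$ any vector, not both zero. For any $v>1/\sqrt2$, define*

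$$
X=\mathrm{Tr}(\boldsymbol Q)-\boldsymbol e^H\boldsymbol Q\boldsymbol e-2\mathrm{Re}\{\boldsymbol e^H\boldsymbol r\},\qquad
\bar\theta=1-\frac1{2v^2},\qquad T=v\|\boldsymbol Q\|_F+\|\boldsymbol r\|.
$$

*Then*

$$
\mathrm{Prob}\{X\ge\eta\}\le
\begin{cases}
\exp\big(-\eta^2/(4T^2)\big),&0<\eta\le2\bar\theta vT,\\
\exp\big(-\bar\theta v\eta/T+(\bar\theta v)^2\big),&\eta>2\bar\theta vT.
\end{cases} \tag{11}
$$

*The statement is false if $T$ is replaced by $v\|\boldsymbol Q\|_F+\|\boldsymbol r\|/\sqrt2$, as in [1, Lemma 2].*

The proof is in Appendix E. The correction replaces $\|\boldsymbol r\|/\sqrt2$ by $\|\boldsymbol r\|$ in (5). Theorem 1 concerns (5) as printed in [1]. For the corrected constraint, Appendix A shows that the same inclusion holds without condition (7).

## V. Conclusion

The comparison of sphere bounding with the Bernstein-type method in [1] follows from the diagonal blocks of one matrix inequality, and its hypotheses exclude positive noise. One test vector extends it, under the same eigenvalue condition, to a range that includes noisy systems. Condition (10) is only sufficient, and we do not claim that it explains the advantage of Method II in the small-array simulations of [1].

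## Appendix

### A. Proof of Theorem 1

Solving for $v$ gives $2v=\sqrt L+\sqrt{L+2}$. The right-hand side of (5) is therefore

$$
A=\big(L+\sqrt{L(L+2)}\big)\|\boldsymbol Q\|_F+\sqrt{2L}\,\|\boldsymbol r\|.
$$

By (6) and $\lambda^+(\boldsymbol Q)\le\|\boldsymbol Q\|_F$,

$$
A-B\ge\sqrt{2L}\,\Big[\big(\sqrt{1+L/2}-1\big)\|\boldsymbol Q\|_F-(\sqrt2-1)\|\boldsymbol r\|\Big]. \tag{12}
$$

Condition (7) says that $\sqrt{1+L/2}-1\ge(\sqrt2-1)\|\boldsymbol g\|$, and (1) gives $\|\boldsymbol r\|\le\|\boldsymbol Q\|_F\|\boldsymbol g\|$. Hence $A\ge B$, and (5) implies (4). ∎

For the corrected constraint of Section IV, the last term of $A$ becomes $2\sqrt L\,\|\boldsymbol r\|$. The negative term in (12) then disappears, so $A\ge B$ for every $\rho$.

### B. Proof of Theorem 2

The diagonal blocks of (3), together with $t\ge0$, give $t\ge\lambda^+(\boldsymbol Q)$ and $s\ge td^2$. In view of (8), the first of these yields

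$$
-t\boldsymbol I\preceq\boldsymbol Q\preceq t\boldsymbol I. \tag{13}
$$

Therefore

$$
td^2\ \le\ s\ =\ \boldsymbol g^H\boldsymbol Q\boldsymbol g-\sigma^2\ \le\ t\|\boldsymbol g\|^2-\sigma^2.
$$

By (9), $d^2\ge2/N_t+N_t\|\boldsymbol g\|^2>\|\boldsymbol g\|^2$, so $t=\sigma^2=0$. Now (13) and (1) give $\boldsymbol Q=\boldsymbol 0$, $\boldsymbol r=\boldsymbol 0$, and $s=0$, and (4) holds. ∎

Both diagonal-block inequalities also occur in [1, Appendix D]. The simplification lies in combining them directly.

### C. Proof of Theorem 3

Inequality (13) and the bound $s\ge td^2$ use only (3) and (8), so they remain valid. If $t=0$, then $\boldsymbol Q=\boldsymbol 0$, $\boldsymbol r=\boldsymbol 0$, and $s\ge0$, so (4) holds.

Let $t>0$. Evaluate the quadratic form of (3) at the vector $(-\boldsymbol r/(2t),\,1)$. Since $\boldsymbol Q+t\boldsymbol I\preceq2t\boldsymbol I$, we obtain

$$
s\ge td^2+\frac{\|\boldsymbol r\|^2}{2t}. \tag{14}
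$$

By (1), $s\le\|\boldsymbol g\|\|\boldsymbol r\|$. Squaring (14) thus gives $(\|\boldsymbol g\|^2-d^2)\|\boldsymbol r\|^2\ge t^2d^4$. Multiplying by $4D$, applying (10), and dividing by $d^4$, we get $\|\boldsymbol r\|^2\ge4Dt^2$. Use this on one half of the last term of (14):

$$
\begin{aligned}
s&\ge(d^2+D)\,t+\frac{\|\boldsymbol r\|^2}{4t}\\
&\ge\big(m+\sqrt{2mL}+L\big)t+4Lt+\frac{\|\boldsymbol r\|^2}{4t}\\
&\ge\big(m+\sqrt{2mL}+L\big)t+2\sqrt L\,\|\boldsymbol r\|,
\end{aligned}
$$

where the last step is the arithmetic-geometric mean inequality.

By (13) and $\mathrm{rank}(\boldsymbol Q)\le m$, we have $-\mathrm{Tr}(\boldsymbol Q)\le mt$, $\|\boldsymbol Q\|_F\le\sqrt m\,t$, and $\lambda^+(\boldsymbol Q)\le t$. By (6), the last line is therefore at least $B-\mathrm{Tr}(\boldsymbol Q)$, which proves (4). ∎

### D. Proof of Proposition 1

By symmetry it suffices to consider user 1. In an orthonormal basis beginning with $\boldsymbol u_1,\boldsymbol u_2$, we have

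$$
\boldsymbol Q=\mathrm{Diag}(1,-1,0,\dots,0),\qquad \boldsymbol r=\boldsymbol g=(2d,0,\dots,0)^T,\qquad s=3d^2.
$$

Thus (8) holds with equality. For $t=1$, the matrix in (3) is, up to a permutation of coordinates, the direct sum of a nonnegative diagonal matrix and

$$
2\begin{bmatrix}1&d\\ d&d^2\end{bmatrix}\succeq\boldsymbol 0.
$$

Hence the design is feasible for Method I.

(a) Here (10) reads $12D\le d^2$. The variable $\|\boldsymbol e\|^2$ has mean and variance $N_t$, so Chebyshev's inequality gives $d^2\ge N_t-\sqrt{N_t/(1-\rho)}$. For $m=N_t$ and fixed $\rho$, it follows that $D=O(\sqrt{N_t})$. Hence $12D\le d^2$ for all large $N_t$.

(b) For $N_t=2$ we have $\rho=(1+d^2)e^{-d^2}$, so $d=4$ and $L=16-\ln17>9$. Then

$$
B\ge2\sqrt L\,\|\boldsymbol r\|=16\sqrt L>48=\mathrm{Tr}(\boldsymbol Q)+s,
$$

and (4) fails. ∎

### E. Proof of Proposition 2

We begin with the standard moment generating function estimate, whose real version appears in [3] (see also [7]). By unitary invariance, assume $\boldsymbol Q=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$. Write $F=\|\boldsymbol Q\|_F$ and $R=\|\boldsymbol r\|$. Let $0<u\le\bar\theta v/T$, so that $uF\le\bar\theta<1$. Completing the square in each Gaussian integral gives

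$$
\ln\mathbb E\{e^{uX}\}
=\sum_{j=1}^n\Big[u\lambda_j-\ln(1+u\lambda_j)+\frac{u^2|r_j|^2}{1+u\lambda_j}\Big]
\le\frac{u^2(F^2/2+R^2)}{1-uF}.
$$

The inequality uses $|\lambda_j|\le F$ and the identity $a-\ln(1+a)=a^2\int_0^1 w(1+aw)^{-1}\,dw$ for $a>-1$. Next,

$$
T^2(1-uF)\ge T(T-\bar\theta vF)=(vF+R)\Big(\frac F{2v}+R\Big)\ge\frac{F^2}2+R^2.
$$

Hence $\mathbb E\{e^{uX}\}\le e^{u^2T^2}$. Markov's inequality with $u=\min\{\eta/(2T^2),\ \bar\theta v/T\}$ now yields (11).

For the last assertion, take $n=1$, $Q=0$, $r=1$, $v=3$, and $\eta=2\sqrt2$. With $T=1/\sqrt2$, the first case of (11) applies and gives the bound $e^{-4}<0.019$. However, $X$ is real Gaussian with mean $0$ and variance $2$, so $\mathrm{Prob}\{X\ge2\sqrt2\}$ is the standard normal tail at $2$, which exceeds $0.022$. ∎
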